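# Optimal Total-Variation PAC-Bayes Bounds under Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Amit, Epstein, Moran and Meir showed that a uniform convergence bound $u(m)$ may be multiplied by the square root of the total variation distance between posterior and prior. We determine the optimal form of this theorem. The factor $u(m)$ can be replaced by $\sqrt{k/m}\,u(k)$ for any smaller sample size $k$, at a cost of order $\mathrm{KL}/\sqrt{km}$. If the rate is distribution-free, the classical term $\sqrt{\mathrm{KL}/m}$ can even be multiplied by $u(\mathrm{KL})$. For rates polynomially slower than $m^{-1/2}$, these bounds can be polynomially smaller than the uniform convergence bound, the KL bound, and the known interpolations between them. We prove matching lower bounds for every regular rate and every law of the likelihood ratio, and we give a Wasserstein counterpart.

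## 1 Introduction and Related Work

Learning theory has two standard explanations for a small generalization gap. Uniform convergence (UC) attributes it to the hypothesis class, and gives a rate $u(m)$ that ignores the output of the algorithm. PAC-Bayes (PB) theory attributes it to the proximity of the output $Q$ to a prior $P$, and gives the rate $\sqrt{\mathrm{KL}(Q\|P)/m}$, which ignores the class [14].

Amit et al. [1] connected the two through integral probability metrics (IPMs). Their total-variation (TV) bound has leading term $u(m)\sqrt{D_{\rm TV}(Q,P)}$. Their Wasserstein bound has leading term $\sqrt{K(m)W_1(Q,P)}$, where $K(m)$ is a Lipschitz constant of the squared gap. Haddouche and Guedj [11] treated Lipschitz losses in Euclidean space, and Beck, Ochs and Fadili [4] treated general transport costs. Viallard et al. [18] obtained a linear dependence on $D_{\rm TV}$, and interpolated between IPMs and KL through an intermediate measure. Kuzborskij et al. [12] replaced $\mathrm{KL}$ by essentially $\mathrm{KL}\cdot D_{\rm TV}$, without using UC.

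When $Q$ is the prior conditioned on a small set, the TV and KL bounds in these works give at best the *minimum* of $u(m)$ and $\sqrt{\mathrm{KL}/m}$. Can the two explanations together prove more than either proves alone?

We show that they can, and by how much. Under the assumption of [1], and up to constants and a confidence term, Theorem 6 gives

$$\Delta_S(Q)\lesssim \min_{k\le m}\left\{\sqrt{\frac km}\;u(k)\,D_{\rm TV}(Q,P)+\frac{\mathrm{KL}(Q\|P)}{\sqrt{km}}\right\},$$

and the KL term may be dropped at $k=m$. For distribution-free rates, Theorem 7 gives the product

$$\Delta_S(Q)\lesssim u\!\left(\frac{\mathrm{KL}}{D_{\rm TV}}\right)\sqrt{\frac{\mathrm{KL}\cdot D_{\rm TV}}m}.$$

For example, when $u(k)=k^{-1/4}$ and $\mathrm{KL}=\sqrt m$, the earlier rate $m^{-1/4}$ becomes $m^{-1/3}$ and $m^{-3/8}$, respectively. Theorem 9 shows that the full forms of both bounds are optimal, up to a constant factor and an additive $O(m^{-1/2})$, among all bounds built from the rate and $f$-divergences.

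The closest earlier idea is the combination of PB bounds with chaining by Audibert and Bousquet [2]. When covering numbers are known, chaining can also improve the power of KL. Our bounds take only the UC rate as input, and lose no logarithmic factor for any rate. The closest structural result is the decomposition theorem for empirical processes of Bednorz and Martynek (see [5, 17]), which offers another route to bounds like the first display, with unspecified constants.

Our proof of Theorem 6 is elementary. It applies Lindeberg's replacement method to a log-partition function, as in [6, 7]. A variance comparison in the style of Bach [3] makes each replacement monotone, so no error accumulates. Theorem 7 uses the entropy estimate of Mendelson and Vershynin [15], localized in the manner of Rudelson and Vershynin [16].

## 2 Preliminaries

### 2.1 The Learning Problem

Fix a distribution $\mathcal D$ on $\mathcal Z$, a standard Borel hypothesis space $\mathcal H$, and a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. Suprema are assumed measurable. For a sample $S_k\sim\mathcal D^k$, the generalization gap is

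$$\Delta_{S_k}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)-\frac1k\sum_{i=1}^k\ell(h,z_i).$$

The training set is $S=S_m$. The letters $C,c$ denote positive universal constants that may change between occurrences.

**Definition 1 (UC rates).** With independent uniform signs $\epsilon_i$, let

$$\bar u(k)=\mathbb E\sup_h\Delta_{S_k}(h),\qquad \mathfrak R(k)=\sup_{z_1,\dots,z_k}\mathbb E\sup_h\frac1k\sum_{i=1}^k\epsilon_i\ell(h,z_i).$$

Both lie in $[0,1]$, and we do not require them to vanish. Symmetrization gives $\bar u\le2\mathfrak R$.

A function $V$ of $n$ independent examples *has differences $1/n$* if changing one example changes it by at most $1/n$. McDiarmid's inequality then gives $\mathbb Ee^{t(V-\mathbb EV)}\le e^{t^2/(8n)}$, and each one-sided deviation of size $t$ has probability at most $e^{-2nt^2}$.

In [1], a UC bound is a function $u(k,\delta)$ such that $\sup_h|\Delta_{S_k}(h)|\le u(k,\delta)$ with probability at least $1-\delta$. By McDiarmid's inequality,

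$$\bar u(k)\le u(k,\delta)+k^{-1/2}\qquad\text{for }\delta\le1/2. \tag{1}$$

### 2.2 PAC-Bayes Bounds

Write $\Delta_S(Q)=\int\Delta_S\,dQ$ and $D_{\rm TV}(Q,P)=\sup_A|Q(A)-P(A)|$. The prior $P$ never depends on $S$. The result we improve is the following.

**Proposition 2 (TV-PB bound [1, Thm. 6]).** Given a UC bound $u$, with probability at least $1-\delta$, for all $Q$,

$$\Delta_S(Q)\le\sqrt{u^2(m,\delta/2)\,D_{\rm TV}(Q,P)+\frac{\ln(2m/\delta)}{2(m-1)}}.$$

The TV distance is the mass of the positive part $(Q-P)_+$. We price each unit of this mass according to its likelihood ratio.

**Definition 3 (Weighted total variation).** For nondecreasing $\psi:[0,\infty]\to[0,\infty)$, let

$$D_\psi(Q,P)=\int\psi\Big(\ln\frac{dQ}{dP}\Big)\,d(Q-P)_+,$$

where $dQ/dP=\infty$ on the singular part of $Q$.

The divergence in [12] is of a similar kind, with a weight of order $\sqrt x$. Since $(w-1)\ln w\le2(w\ln w-w+1)$ for $w\ge1$, we have, for $a,b\ge0$,

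$$\psi(x)\le a+bx\ \text{ for all }x\quad\Longrightarrow\quad D_\psi(Q,P)\le a\,D_{\rm TV}(Q,P)+2b\,\mathrm{KL}(Q\|P). \tag{2}$$

Our confidence term is

$$e_m(\delta)=\frac6{\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

## 3 A Template for Transferring Bounds between Sample Sizes

The usual PB proof moves the expectation over the sample inside a logarithm. After that step, hypotheses are treated one at a time and the class plays no role. We keep the expectation outside and compare two sample sizes.

**Proposition 4 (Transfer inequality).** For every finite nonzero measure $R$ on $\mathcal H$ and all integers $1\le k\le m$,

$$\mathbb E\ln\int e^{\frac25\sqrt{km}\,\Delta_{S_m}}\,dR\ \le\ \mathbb E\ln\int e^{k\Delta_{S_k}}\,dR .$$

The proof (Appendix A.1) replaces each block of about $m/k$ lightly weighted examples by one example of weight $1$.

Because $R$ is arbitrary, a transport cost can be absorbed into it. Let $\Gamma(Q,P)$ be the set of couplings of $h\sim Q$ and $h'\sim P$. For a sample-independent Markov kernel $R$, write $R\otimes P$ for the measure $R(dh\mid h')P(dh')$.

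**Proposition 5 (Template).** Fix $k\le m$, a prior $P$, a kernel $R$, and a bounded measurable cost $\kappa(h,h')$. Let

$$\eta=\int\mathbb E\sup_h\big[\Delta_{S_k}(h)-\kappa(h,h')\big]\,P(dh').$$

With probability at least $1-\delta$, for all $Q$ and all $\pi\in\Gamma(Q,P)$,

$$\Delta_S(Q)\le\frac52\sqrt{\frac km}\left(\int\kappa\,d\pi+\frac{\mathrm{KL}(\pi\|R\otimes P)}k+\eta\right)+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

The proof is in Appendix A.2. If $\kappa$ is a metric for which $\Delta_{S_k}$ is $1$-Lipschitz, then $\eta=0$, and minimizing the bracket gives an entropic regularization of the corresponding IPM. Thus regularity need only be verified at one sample size $k$, and the decay $m^{-1/2}$ follows for all $m\ge k$. Entropic transport and KL terms for couplings appeared earlier in [8, 9], without this transfer.

## 4 Total-Variation PAC-Bayes Bounds

### 4.1 A Fixed Data Distribution

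**Theorem 6 (Weighted TV-PB bound).** Let

$$\psi_m(x)=\min\left\{\bar u(m),\ \min_{1\le k\le m}\frac{3k\,\bar u(k)+5x}{\sqrt{km}}\right\}.$$

For every prior $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $Q$,

$$\Delta_S(Q)\le D_{\psi_m}(Q,P)+e_m(\delta).$$

In particular, on the same event and for all $k\le m$,

$$\Delta_S(Q)\le\bar u(m)\,D_{\rm TV}(Q,P)+e_m(\delta), \tag{3}$$

$$\Delta_S(Q)\le3\sqrt{\frac km}\,\bar u(k)\,D_{\rm TV}(Q,P)+\frac{10\,\mathrm{KL}(Q\|P)}{\sqrt{km}}+e_m(\delta). \tag{4}$$

The proof is in Appendix A.3. By (1), inequality (3) implies Proposition 2 up to a constant factor, and it has the linear dependence on TV found in [18]. The new gain is (4). With the trivial rate $\bar u\le1$, it already gives the order $\sqrt{\mathrm{KL}\cdot D_{\rm TV}/m}$ of [12]. If $\bar u(k)\to0$, however slowly, the numerator $\sqrt{\mathrm{KL}}$ of the classical bound improves to $o(\sqrt{\mathrm{KL}})$, uniformly in $m$.

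The bound can be made empirical. Let $\hat{\mathfrak R}_k$ be the empirical Rademacher complexity averaged over the subsamples of $S$ of size $k$. It has differences $1/m$, and $\bar u(k)\le2\mathbb E\hat{\mathfrak R}_k$. So with probability at least $1-\delta$, we have $\bar u(k)\le2\hat{\mathfrak R}_k+\sqrt{2\ln(m/\delta)/m}$ for all $k\le m$.

### 4.2 Distribution-Free Rates

When the rate holds for every distribution, it multiplies the KL term as well.

**Theorem 7 (Product bound).** The first conclusion of Theorem 6 also holds with $\psi_m$ replaced by

$$\psi_m^*(x)=\min\left\{\bar u(m),\ C\min_{1\le k\le m}\mathfrak R(k)\,\frac{k+x}{\sqrt{km}}\right\}.$$

In particular, with probability at least $1-\delta$, for all $Q\ne P$ with finite KL divergence,

$$\Delta_S(Q)\le C\,\mathfrak R\!\left(\left\lceil\frac{\mathrm{KL}(Q\|P)}{D_{\rm TV}(Q,P)}\right\rceil\right)\sqrt{\frac{\mathrm{KL}(Q\|P)\,D_{\rm TV}(Q,P)}m}+C\,e_m(\delta). \tag{5}$$

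The proof (Appendix A.4) shows that on any sample, the loss class has a net of radius $C\mathfrak R(k)$ whose Gaussian width is at most $C\sqrt k\,\mathfrak R(k)$.

### 4.3 Matching Lower Bounds

**Definition 8 (Regular rate).** A function $v:[1,\infty)\to(0,1]$ is a *regular rate* if $v(1)=1$, $v$ is nonincreasing, and $\sqrt s\,v(s)$ is nondecreasing.

Examples are $\min\{1,(d/s)^a\}$ with $d\ge1$ and $0\le a\le1/2$. For a regular rate, $s\,v(s)$ increases continuously from $1$ to $\infty$. Let $s(x)$ solve $s\,v(s)=x$, and put

$$g(x)=\sqrt{s(x)}\,v(s(x)),\qquad g^*(x)=\sqrt x\,v(x),\qquad \varphi_m(x)=\min\Big\{v(m),\frac{g(x\vee1)}{\sqrt m}\Big\}.$$

Define $\varphi_m^*$ in the same way from $g^*$.

If $\bar u\le v$, then $\psi_m\le10\varphi_m$: take $k=\lceil s(x\vee1)\rceil$ when this is at most $m$, and use $\bar u(m)$ otherwise. Similarly, $\mathfrak R\le v$ implies $\psi_m^*\le C\varphi^*_m$.

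Call the law of $dQ/dP$ under $P$ the *profile* of $(Q,P)$. Any law on $[0,\infty)$ with mean at most $1$ can occur, the deficit being the singular mass of $Q$. The profile determines $D_\psi$ and every $f$-divergence.

**Theorem 9 (Optimality).** Let $v$ be a regular rate.

(a) There are a learning problem with $\mathbb E\sup_h|\Delta_{S_k}(h)|\le v(k)$ for all $k$, and a prior $P$, with the following property. For every $m$ and every profile, some posterior $Q_S$ has that profile for every $S$ and satisfies

$$\mathbb E\,\Delta_S(Q_S)\ge\frac1{176}D_{\varphi_m}(Q_S,P)-\frac1{\sqrt m}.$$

(b) The same holds with $\varphi_m^*$ in place of $\varphi_m$, for a problem with $\mathfrak R(k)\le v(k)$ for all $k$.

The proof is in Appendix A.5. The supremum of $\Delta_S(Q)$ over posteriors with a given profile has differences $1/m$. Hence, after subtracting another $m^{-1/2}$, the lower bound applies to every guarantee that holds with probability $1/2$ and depends only on $m$, the rate and the profile.

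### 4.4 Polynomial Rates Example

**Corollary 10.** Let $d\ge1$ and $0\le a\le1/2$. For $Q\neq P$ with finite KL divergence, put $\tau=D_{\rm TV}(Q,P)$ and $x=\max\{d,\mathrm{KL}(Q\|P)/\tau\}$. With probability at least $1-\delta$, for all such $Q$,

$$\Delta_S(Q)\le C\tau\sqrt{\frac dm}\Big(\frac xd\Big)^\beta+e_m(\delta),\qquad 
\beta=\begin{cases}\dfrac{1-2a}{2-2a}&\text{if }\bar u(k)\le(d/k)^a\text{ for all }k,\\[2mm] \dfrac{1-2a}2&\text{if }\mathfrak R(k)\le(d/k)^a\text{ for all }k.\end{cases}$$

To see this, apply (2) with $k=\lceil d(x/d)^{1/(1-a)}\rceil$ in Theorem 6, or with $k=\lceil x\rceil$ in Theorem 7. If $k>m$, use the entry $\bar u(m)$ instead.

Consider the rate $k^{-1/4}$. Up to a constant, it holds for $1$-Lipschitz predictors on $[0,1]^4$ under the absolute loss [13]. Let $Q$ be $P$ conditioned on a sample-dependent set of prior mass $e^{-\sqrt m}$.

| Bound | Order |
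|---|---|
| KL-type bounds [12, 14] | $m^{-1/4}$ |
| TV bounds [1, 4, 18] | $m^{-1/4}$ |
| Interpolation of TV and KL [18] | $m^{-1/4}$ |
| Theorem 6 (rate known only for $\mathcal D$) | $m^{-1/3}$ |
| Theorem 7 (distribution-free rate) | $m^{-3/8}$ |

For the third row, an intermediate measure is either at TV distance at least $1/2$ from $Q$, or gives mass at least $1/2$ to the conditioning set. In the latter case its KL divergence from $P$ is at least $\sqrt m/2-\ln2$. By Theorem 9, the last two exponents are optimal under their respective assumptions.

## 5 Wasserstein PAC-Bayes Bounds

Let $\rho$ be a measurable metric on $\mathcal H$. The Wasserstein bound of [1, Thm. 11] decays as $m^{-1/2}$ only if the Lipschitz constant $K(m)$ of $\Delta_S^2$ is $O(1/m)$. The template replaces $K(m)$ by $(k/m)K(k)$, which has this rate automatically for fixed $k$.

**Theorem 11 (Wasserstein-PB bound).** Suppose that for each $k\le m$, with probability at least $1/2$, the function $\Delta_{S_k}^2$ is $K(k)$-Lipschitz for $\rho$. Fix a prior $P$ and a kernel $R$. With probability at least $1-\delta$, for all $Q$, all $\pi\in\Gamma(Q,P)$ and all $k\le m$,

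$$\Delta_S(Q)\le\frac52\sqrt{\frac kmK(k)\int\rho\,d\pi}+\frac{5\,\mathrm{KL}(\pi\|R\otimes P)}{2\sqrt{km}}+\frac5{\sqrt m}+\sqrt{\frac{\ln(m/\delta)}{2m}}.$$

The proof is in Appendix A.6. The constants $K(k)$ need not vanish, and any $G$-Lipschitz loss allows $K(k)=4G$.

For a finite class with $|\mathcal H|\ge2$, take $R$ uniform, $\pi$ optimal for $W_1$, and $k=\lceil\ln^2|\mathcal H|\rceil$. The KL term is then at most $5/(2\sqrt m)$. So the Lipschitz constant at this single sample size yields the leading term $\frac52\sqrt{kK(k)W_1(Q,P)/m}$ for every $m\ge k$.

## 6 Discussion

A UC rate carries more information than its value at the training sample size. A posterior with a limited likelihood ratio can exploit only the complexity that the class shows on smaller samples. Theorems 6, 7 and 9 quantify this for every regular rate.

The results have limits. For singular posteriors the optimal order is $v(m)D_{\rm TV}$, which was already known. For rates $\sqrt{d/m}$ the optimal weight is just the minimum of the UC and KL weights, so the polynomial gains concern larger classes. The constants are not optimized, and we do not claim that Theorem 11 is optimal. Natural next questions are a matching lower bound for general metrics and a Seeger-type version for small empirical risk.

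## A Appendix: Proofs

Symmetrization, contraction, and the Efron–Stein and Sudakov–Fernique inequalities are used in their textbook forms [10, 17].

### A.1 Proof of the Transfer Inequality (Prop. 4)

Let $\xi_z(h)=\mathbb E_{z'}\ell(h,z')-\ell(h,z)\in[-1,1]$ and $\lambda=\frac25\sqrt{k/m}$. We first show that for every probability measure $\nu$ on $\mathcal H$ and every $n\le2m/k$,

$$\mathbb E\ln\int e^{\lambda\sum_{i\le n}\xi_{z_i}}\,d\nu\le\mathbb E\ln\int e^{\xi_z}\,d\nu. \tag{6}$$

Put $Y_z=\xi_z-\int\xi_z\,d\nu$. The subtracted term is constant in $h$ and has mean zero in $z$, so replacing $\xi$ by $Y$ changes neither side of (6). Let $\sigma^2(h)=\mathbb E_zY_z(h)^2$. This is the variance of a difference of two $[0,1]$-valued variables, so $\sigma^2(h)\le1$. Set

$$V=\int\sigma^2\,d\nu=\mathbb E_z\operatorname{Var}_\nu(\xi_z).$$

*The left side is at most $V/4$.* We have $|\lambda Y_z|\le4/5$, and $e^y\le1+y+\frac23y^2$ for $y\le4/5$. Since $\mathbb E_zY_z(h)=0$ and $n\lambda^2\le8/25$,

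$$\mathbb E\,e^{\lambda\sum_{i\le n}Y_{z_i}(h)}\le e^{\frac{16}{75}\sigma^2(h)}\le1+\tfrac14\sigma^2(h).$$

The last step uses convexity and $e^{16/75}<5/4$. Jensen's inequality now bounds the left side by $\ln(1+V/4)\le V/4$.

*The right side is at least $V/4$.* Fix $z$ and let $\Lambda(t)=\ln\int e^{tY_z}d\nu$. Then $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda''(t)$ is the variance of $\xi_z$ under $\nu_t\propto e^{t\xi_z}\nu$. For $t\ge0$ we have $d\nu_t/d\nu\ge e^{-2t}$, so $\Lambda''(t)\ge e^{-2t}\operatorname{Var}_\nu(\xi_z)$. Hence

$$\Lambda(1)\ge\operatorname{Var}_\nu(\xi_z)\int_0^1(1-t)e^{-2t}dt=\frac{1+e^{-2}}4\operatorname{Var}_\nu(\xi_z).$$

Averaging over $z$ proves (6).

Now $\frac25\sqrt{km}\,\Delta_{S_m}=\lambda\sum_{i\le m}\xi_{z_i}$. Split this sum into $k$ blocks of size at most $\lceil m/k\rceil\le2m/k$. Replace the weighted block sums, one at a time, by $\xi_{z'_1},\dots,\xi_{z'_k}$ for fresh examples $z'_b$. At each step, condition on the sum $x$ of the other terms and apply (6) with $\nu\propto e^xR$. The expected log-integral never decreases, and the final exponent is distributed as $k\Delta_{S_k}$. ∎

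### A.2 Proof of the Template (Prop. 5)

Let $\theta=\frac25\sqrt{km}$ and

$$V(S)=\frac1\theta\int\left[\ln\int e^{\theta\Delta_S(h)-k\kappa(h,h')}R(dh\mid h')\right]P(dh').$$

For each $h'$, apply Proposition 4 to the measure $e^{-k\kappa(h,h')}R(dh\mid h')$, and bound the resulting exponent by its supremum over $h$. This gives $\mathbb EV\le k\eta/\theta$.

The Donsker–Varadhan inequality, applied conditionally on $h'$, gives

$$\theta\Delta_S(Q)\le k\int\kappa\,d\pi+\mathrm{KL}(\pi\|R\otimes P)+\theta V(S).$$

Since $V$ has differences $1/m$, McDiarmid's inequality completes the proof. ∎

### A.3 Proof of the Weighted TV-PB Bound (Thm. 6)

Let $Z(\theta)=\theta^{-1}\ln\int e^{\theta\Delta_S}dP$. It is nondecreasing in $\theta$ and has differences $1/m$. Bounded differences were applied to such functionals in [18]. We first prove a change-of-measure lemma.

**Lemma 12.** Suppose that $\theta_k\ge\frac25\sqrt m$, $a_k\ge0$ and $\mathbb EZ(\theta_k)\le a_k$ for $k=1,\dots,m$. Let

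$$\psi(x)=\min\Big\{\bar u(m),\ \min_k\big(\tfrac65a_k+2x/\theta_k\big)\Big\}.$$

With probability at least $1-\delta$, all $Q$ satisfy $\Delta_S(Q)\le D_\psi(Q,P)+e_m(\delta)$.

*Proof.* Define

$$T=\max\Big\{0,\ \sup_h\Delta_S(h)-\bar u(m),\ \max_k\big(Z(\theta_k)-\tfrac65a_k\big)\Big\}.$$

*Step 1: the mean of $T$.* For an integer $j\ge1$, let $\theta^{(j)}$ be the largest $\theta_k$ with $\sqrt m\,a_k\le j$, if there is one. Put $X_j=\sqrt m\,(Z(\theta^{(j)})-\mathbb EZ(\theta^{(j)}))$. Given $k$, choose $j\ge1$ with $j-1\le\sqrt m\,a_k\le j$. Monotonicity of $Z$ gives

$$\sqrt m\big(Z(\theta_k)-\tfrac65a_k\big)\le X_j+1-\tfrac{j-1}5.$$

McDiarmid's inequality, applied to each $X_j$ and to $\sup_h\Delta_S(h)$, yields

$$\mathbb Ee^{3\sqrt m\,T}\le1+e^{9/8}+\frac{e^{33/8}}{1-e^{-3/5}}<e^5.$$

Hence $\mathbb ET\le5/(3\sqrt m)$.

*Step 2: a pointwise bound.* Fix $S$ and let

$$X(h)=\max\Big\{0,\ \max_k\theta_k\big(\Delta_S(h)-T-\tfrac65a_k\big)\Big\}.$$

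For $x\ge0$, the set $\{X>x\}$ equals $\{\Delta_S>T+\min_k(\frac65a_k+x/\theta_k)\}$. Since $Z(\theta_k)\le T+\frac65a_k$, Markov's inequality at the minimizing $k$ gives $P(X>x)\le e^{-x}$. Therefore $\int e^{X/2}dP\le2$.

Let $w=dQ/dP$. Wherever $1<w<\infty$, the definitions of $T$ and $X$ give

$$\Delta_S\le T+\psi(\ln w)+\frac{5\,(X-2\ln w)_+}{2\sqrt m}\le T+\psi(\ln w)+\frac5{e\sqrt m}\cdot\frac{e^{X/2}}w,$$

where we used $y_+\le\frac2ee^{y/2}$. Where $w=\infty$, we have $\Delta_S\le T+\bar u(m)=T+\psi(\infty)$.

*Step 3: integration.* Write $Q=(Q\wedge P)+(Q-P)_+$. The measures $(Q-P)_+$ and $P-Q\wedge P$ have equal mass, so

$$\Delta_S(Q)\le D_\psi(Q,P)+\frac{10}{e\sqrt m}+\int\max\{\Delta_S(h),T\}\,P(dh).$$

The last integral does not depend on $Q$ and has differences $1/m$. Since $\mathbb E(\Delta_S(h))_+=\frac12\mathbb E|\Delta_S(h)|\le1/(4\sqrt m)$, its mean is at most $(\frac14+\frac53)/\sqrt m$. McDiarmid's inequality and $\frac{10}e+\frac14+\frac53<6$ finish the proof. ∎

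*Proof of Theorem 6.* Take $\theta_k=\frac25\sqrt{km}$. Proposition 4 with $R=P$ gives $\mathbb EZ(\theta_k)\le k\bar u(k)/\theta_k=:a_k$. With these values, the weight in Lemma 12 is exactly $\psi_m$. Inequality (3) follows from $\psi_m\le\bar u(m)$, and (4) follows from (2). ∎

### A.4 Proof of the Product Bound (Thm. 7)

Let $\mathcal L=\{\ell(h,\cdot):h\in\mathcal H\}$. If $\mathcal L$ is a single function, the theorem follows from Hoeffding's inequality. Otherwise $\mathfrak R(k)>0$ for all $k$.

A class $\mathcal G$ *$\gamma$-shatters* $z_1,\dots,z_n$ if there are levels $t_i$ such that, for every sign vector $\epsilon$, some $f\in\mathcal G$ has $\epsilon_i(f(z_i)-t_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}_\gamma(\mathcal G)$ be the largest such $n$. We use the following result.

**Entropy estimate** ([15], Theorem 1 and the remark extending it to $L_p$; we use $p=8$). If $\mathcal G$ takes values in $[-1,1]$, then for every probability measure $\mu$ and $0<t<1$, its $L_8(\mu)$ covering number at radius $t$ is at most $(2/t)^{C\,\mathrm{fat}_{ct}(\mathcal G)}$.

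Let $G_\mu$ be the centered Gaussian process with covariance $\mathbb EG_\mu(f)G_\mu(f')=\int ff'\,d\mu$.

**Lemma 13.** Fix $k$, and put $r=\mathfrak R(k)$ and $B=\sqrt k\,r$. For every finitely supported probability measure $\mu$, there is a finite $Cr$-net $F\subseteq\mathcal L$ of $\mathcal L$ in $L_2(\mu)$ with $\mathbb E\max_{f\in F}G_\mu(f)\le CB$.

*Proof. Step 1: smaller samples.* Let $M_j=j\,\mathfrak R(j)$ and $M_0=0$. By Jensen's inequality, $M_j$ is nondecreasing. For $1\le j\le k$, repeat each of $j$ points $q=\lfloor k/j\rfloor\ge k/(2j)$ times. A sum of $q$ signs is symmetric and has mean absolute value at least $\sqrt{q/2}$, so Jensen's inequality gives $M_k\ge\sqrt{q/2}\,M_j$. Thus

$$M_j\le2B\sqrt j\qquad(j\le k). \tag{7}$$

This has three consequences.

- The sup-norm diameter of $\mathcal L$ is $2M_1\le4B$.
- If $j$ points are $\gamma$-shattered, then $M_j\ge j\gamma$. For $\gamma>r$ this excludes shattering $k$ points, so $\mathrm{fat}_\gamma(\mathcal L)\le4B^2/\gamma^2$.
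- Let $\mu_k$ be the empirical measure of any $k$ points. Write standard Gaussians as $g_i=\operatorname{sign}(g_i)\int_0^\infty\mathbf 1\{|g_i|>t\}\,dt$, and let $N_t=\#\{i\le k:|g_i|>t\}$. Since $\mathbb EN_t\le ke^{-t^2/2}$,

$$\mathbb E\sup_{\mathcal L}G_{\mu_k}\le k^{-1/2}\int_0^\infty\mathbb EM_{N_t}\,dt\le2B\int_0^\infty e^{-t^2/4}dt\le4B. \tag{8}$$

*Step 2: partitions in $L_4(\mu)$.* We claim that, for a universal $C_0$, any $A\subseteq\mathcal L$ of $L_4(\mu)$-diameter at most $b$, where $b>C_0r$, splits into at most $\exp(CB^2/b^2)$ sets of diameter at most $b/2$.

Fix $f_0\in A$. Let $T_i$ clip a real number to $[-2^ib,2^ib]$, and put $\phi_0=T_0$ and $\phi_i=T_i-T_{i-1}$ for $i\ge1$. These maps sum to the identity, and only finitely many are nonzero on $[-1,1]$. Each is nondecreasing and $1$-Lipschitz, with $|\phi_i|\le2^ib$. Hence the class $\mathcal G_i=\{\phi_i\circ(f-f_0):f\in A\}$ satisfies $\mathrm{fat}_\gamma(\mathcal G_i)\le\mathrm{fat}_\gamma(\mathcal L)$. By Markov's inequality, each member of $\mathcal G_i$ is supported on a set of measure at most $2^{4-4i}$.

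Apply the entropy estimate to $\mathcal G_i/(2^ib)$ with $t=2^{-3i/4}/40$, and take $C_0=40/c$. This partitions $A$ into sets whose images in $\mathcal G_i$ have $L_8$-diameter at most $2^{i/4}b/20$. By Step 1, the logarithm of the number of sets is at most $C(i+1)2^{-i/2}B^2/b^2$, which is summable in $i$. If $f,f'$ share a cell of the common refinement, Hölder's inequality gives

$$\|f-f'\|_{L_4(\mu)}\le\sum_{i\ge0}\frac{2^{i/4}b}{20}\,\big(2^{5-4i}\big)^{1/8}\le\frac b2.$$

This proves the claim.

Let $b_j=4B\,2^{-j}$, and let $J$ be the first index with $b_J\le C_0r$. Iterating the claim gives nested partitions $\mathcal A_0=\{\mathcal L\},\mathcal A_1,\dots,\mathcal A_J$, with cell diameters at most $b_j$ and $\ln|\mathcal A_j|\le C4^j$. Let $F$ contain one function from each cell of $\mathcal A_J$. It is a $C_0r$-net in $L_2(\mu)$. If $J=0$ we are done. Otherwise $2^J\le CB/r$.

*Step 3: comparison with $k$ random points.* Let $\mu_k$ be the empirical measure of $k$ independent draws from $\mu$. Define

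$$E_j=\max\Big\{\|f-f'\|^2_{L_2(\mu)}-\|f-f'\|^2_{L_2(\mu_k)}:\ f,f'\in F\text{ in the same cell of }\mathcal A_j\Big\}\ge0.$$

For $a>0$, the map $\chi(y)=\min\{y^2,a^2\}$ is $2a$-Lipschitz, and $\chi(y)\le y^2\le\chi(y)+y^4/a^2$. The class $F-F$ has Rademacher complexity at most $2r$ on any $k$ points. Symmetrization and contraction therefore give $\mathbb EE_j\le8ar+b_j^4/a^2$. Choosing $a=(b_j^4/r)^{1/3}$ yields

$$\mathbb EE_j\le9\,b_j^{4/3}r^{2/3}.$$

Condition on $\mu_k$. Attach an independent standard Gaussian $g_{j,A}$ to each cell $A\in\mathcal A_j$, write $A_j(f)$ for the cell containing $f$, and set

$$Y(f)=G_{\mu_k}(f)+\sum_{j<J}\sqrt{E_j}\;g_{j+1,A_{j+1}(f)}.$$

For distinct $f,f'\in F$, let $j<J$ be the last level at which they share a cell. Then

$$\mathbb E\big[(Y(f)-Y(f'))^2\mid\mu_k\big]\ge\|f-f'\|^2_{L_2(\mu_k)}+2E_j\ge\|f-f'\|^2_{L_2(\mu)}.$$

Apply the Sudakov–Fernique inequality, average over $\mu_k$, and use (8):

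$$\mathbb E\max_FG_\mu\le4B+\sum_{j<J}\sqrt{2\,\mathbb EE_j\ln|\mathcal A_{j+1}|}\le4B+CB^{2/3}r^{1/3}\sum_{j<J}2^{j/3}\le CB.\qquad∎$$

*Proof of Theorem 7.* The functional $\Psi(x)=\theta^{-1}\ln\int e^{\theta x}dP$ is convex, so symmetrization gives

$$\mathbb EZ(\theta)\le\mathbb E\,\Psi\Big(\frac2m\sum_{i\le m}\epsilon_i\ell(\cdot,z_i)\Big).$$

Condition on $S$ and apply Lemma 13 to its empirical measure $\mu$. Write $\ell(h,\cdot)=f_h+\zeta_h$, where $f_h$ is a nearest point of $F$, so that $\|\zeta_h\|_{L_2(\mu)}\le Cr$.

Bound the contribution of $f_h$ by its maximum over $F$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, so this maximum has mean at most $CB/\sqrt m$. By Jensen's inequality and $\cosh y\le e^{y^2/2}$, the remainder $\zeta_h$ contributes at most $C\theta r^2/m$. Taking $\theta_k=\sqrt{km}/\mathfrak R(k)\ge\sqrt m$, we obtain

$$\mathbb EZ(\theta_k)\le C\,\mathfrak R(k)\sqrt{k/m}.$$

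Lemma 12 now gives the first assertion.

For (5), let $\tau=D_{\rm TV}(Q,P)$ and $k=\lceil\mathrm{KL}/\tau\rceil$. If $k\le m$, then (2) gives $D_{\psi_m^*}\le C\tau\,\mathfrak R(k)\sqrt{k/m}$. If $k>m$, the same bound follows from $\bar u(m)\le2\mathfrak R(m)$ and (7) with $j=m$. Finally, $\tau\sqrt k\le\sqrt{\tau\,\mathrm{KL}}+1$. ∎

### A.5 Proof of the Lower Bounds (Thm. 9)

*Construction.* For $j\ge0$, set

$$\text{(a)}\quad s_j=s(2^j),\ \ t_j=1;\qquad\qquad\text{(b)}\quad s_j=2^j,\ \ t_j=v(s_j).$$

In case (b), read $g^*,\varphi_m^*$ for $g,\varphi_m$ below. In both cases $t_j2^j=s_jv(s_j)$ and $g(2^j)=\sqrt{s_j}\,v(s_j)$. Also $g(1)=1$, $g$ is nondecreasing, and $g(x)/x$ is nonincreasing.

Let $\mathcal D$ be uniform on $[0,1)$. Level $j$ consists of the first $2^j$ consecutive intervals of length $q_j=1/(2s_j)$. Let $\mathcal H_j$ contain one hypothesis for each union of these intervals, with loss $t_j$ times the indicator of the union. Put $\mathcal H=(\bigsqcup_j\mathcal H_j)\times[0,1]$, where the loss ignores the second coordinate.

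The prior chooses level $j$ with probability $2^{-j-1}$ and is uniform on $\mathcal H_j\times[0,1]$. It is atomless, and each fibre $\{h\}\times[0,1]$ with $h\in\mathcal H_j$ has mass at least $4^{-2^j}$.

*The rate in case (a).* Fix $k$. Levels with $s_j>k$ are supported in $[0,v(k)/2)$, so they contribute at most $v(k)$ to $\mathbb E\sup|\Delta_{S_k}|$.

For $s_j\le k$, the maximum of $|\Delta_{S_k}|$ on $\mathcal H_j$ is at most $Y_j=\sum_i|q_j-\hat q_{j,i}|$, where $\hat q_{j,i}$ are the empirical frequencies of the intervals. We have $\mathbb EY_j\le2^j\sqrt{q_j/k}\le v(k)$. Deleting one example from the counts changes $Y_j$ by at most $1/k$, and only if it lies in a level-$j$ interval. The Efron–Stein inequality gives

$$\operatorname{Var}Y_j\le\frac{2^jq_j}k=\frac{s_jv(s_j)^2}{2^{j+1}k}\le2^{-j-1}v(k)^2.$$

Since $\mathbb E\max_jY_j\le\max_j\mathbb EY_j+(\sum_j\operatorname{Var}Y_j)^{1/2}$, the total is at most $3v(k)$.

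*The rate in case (b).* Fix any $k$ points. Levels with $s_j>k$ have losses at most $v(k)$. For $s_j\le k$, the Rademacher process on $\mathcal H_j$ is at most $t_j/k$ times the sum, over intervals, of the absolute sum of the signs in that interval. This variable has mean at most $t_j\sqrt{2^j/k}\le v(k)$ and variance at most $t_j^2/k\le2^{-j}v(k)^2$. As before, $\mathfrak R(k)\le(2+\sqrt2)v(k)$.

*The gap at each level.* Let $J$ be the largest $j$ with $s_j\le m$. For $j\le J$, let $h_j$ maximize $\Delta_S$ on $\mathcal H_j$, so that $\Delta_S(h_j)=t_j\sum_i(q_j-\hat q_{j,i})_+$.

A centered $\mathrm{Bin}(m,q_j)$ variable $N$ has variance $\sigma^2\ge m/(4s_j)\ge1/4$, and $\mathbb EN^4\le3\sigma^4+\sigma^2\le7\sigma^4$. Hölder's inequality gives $\mathbb E|N|\ge\sigma/\sqrt7$. Therefore

$$\mathbb E\Delta_S(h_j)=\frac{t_j2^j\,\mathbb E|N|}{2m}\ge\frac{g(2^j)}{11\sqrt m}. \tag{9}$$

*The posterior.* Let $I_j=[4^{2^j},4^{2^{j+1}})$ for $j<J$, and $I_J=[4^{2^J},\infty]$. By Markov's inequality, the given profile assigns mass at most $4^{-2^j}$ to $I_j$. Since $P$ is atomless, there is a function $w$ with this law under $P$ such that $\{w\in I_j\}$ lies in the fibre of $h_j$ for each $j\le J$.

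Let $Q_S$ have density $w$, and put its singular mass at one point in the fibre of $h_J$. This posterior depends on $S$ only through $(h_0,\dots,h_J)$. The masses $p_j=Q_S(dQ_S/dP\in I_j)$ depend only on the profile, and

$$\Delta_S(Q_S)\ge\sum_{j\le J}p_j\Delta_S(h_j)-4\int(-\Delta_S)_+\,dP.$$

The subtracted term has mean at most $m^{-1/2}$. The weights satisfy the following bounds.

- For $w\in I_j$ with $j<J$: $\sqrt m\,\varphi_m(\ln w)\le g(2^{j+2})\le4g(2^j)$.
- For $w\in I_J$: $\sqrt m\,\varphi_m(\ln w)\le\sqrt m\,v(m)\le g(2^{J+1})\le2g(2^J)$.
- For $1<w<4$: $\sqrt m\,\varphi_m(\ln w)\le g(2)\le2$.

Combining these with (9),

$$\mathbb E\Delta_S(Q_S)\ge\frac1{44}\Big(D_{\varphi_m}(Q_S,P)-\frac2{\sqrt m}\Big)-\frac1{\sqrt m}.$$

Dividing the loss by $4$ gives the required rate and the stated lower bound in both cases. ∎

### A.6 Proof of the Wasserstein-PB Bound (Thm. 11)

Fix $k$ and let $\kappa=\min\{2,\sqrt{K(k)\rho}\}$. For fixed $h'$, put $V=\sup_h[\Delta_{S_k}(h)-\kappa(h,h')]$. When $\Delta_{S_k}^2$ is $K(k)$-Lipschitz, we have $V\le|\Delta_{S_k}(h')|$. By Chebyshev's inequality, $|\Delta_{S_k}(h')|\le k^{-1/2}$ with probability at least $3/4$. Hence $V\le k^{-1/2}$ with probability at least $1/4$.

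Since $V$ has differences $1/k$, McDiarmid's inequality gives $\mathbb EV\le(1+\sqrt{\ln2})/\sqrt k$. Thus $\eta\le2/\sqrt k$ in Proposition 5. Apply that proposition with confidence $\delta/m$, use $\int\kappa\,d\pi\le(K(k)\int\rho\,d\pi)^{1/2}$, and take a union bound over $k\le m$. ∎
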